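# Square-Root Regret for Greedy Single-Step Reinforcement Learning without Exploration Bonuses

Claude

*Autonomous unpublished manuscript*

**Abstract.** SARSA(0) converges to optimal behavior when its exploration decays suitably, but convergence does not bound the reward lost on the way. Algorithms with good bounds on this loss change the update rule, usually by adding an exploration bonus. In this paper, we show that no such change is needed. Unmodified SARSA(0), started from a constant optimistic table and acting greedily, explores efficiently in every finite discounted Markov decision process if its learning rates track how much of the initial value remains in each entry. With $N$ state-action pairs and effective horizon $H$, one such rule gives regret $\tilde O(H^3\sqrt{NT})$ at all times $T$ and only finitely many suboptimal actions, with high probability. A tuned rule gives regret $\tilde O(H^2\sqrt{NT})$, or sample complexity $\tilde O(NH^5/\epsilon^2)$. The latter improves on the best bound we know for any model-free algorithm over the full range of $\epsilon$. We also prove that greedy SARSA(0) cannot attain square-root regret with learning rates that depend only on visit counts.

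**Keywords:** reinforcement learning, on-policy, exploration, learning rates, regret, Markov decision processes

## 1. Introduction

A reinforcement-learning (RL) algorithm must try actions that look inferior in order to find out whether they are. The usual ways to make it do so are to randomize its choice of actions or to add a bonus to its value updates. The learning rate is normally assigned a different job, that of averaging out noise.

Singh, Jaakkola, Littman, and Szepesvári (2000) proved that the on-policy algorithm SARSA(0) (Rummery & Niranjan, 1994) converges under learning policies that are greedy in the limit with infinite exploration (GLIE). They offered this as a first step on the question of how an agent can earn high reward while it learns, as well as in the limit. They also remarked that the purely greedy algorithm, for which SARSA(0) and Q-learning coincide, fails in general for lack of exploration.

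Their question has since been answered for other algorithms. Write $N$ for the number of state-action pairs and $H=1/(1-\gamma)$ for the effective horizon, and ignore logarithmic factors. For model-free algorithms, the bound on the number of $\epsilon$-suboptimal timesteps was lowered from $NH^8/\epsilon^4$ (Strehl et al., 2006) to $NH^7/\epsilon^2$ (Dong et al., 2019) and then to $NH^{5.5}/\epsilon^2$ (Zhang et al., 2021). The last paper also matches the lower bound $NH^3/\epsilon^2$ (Lattimore & Hutter, 2012) when $\epsilon\le N^{-2}H^{-14}$. Following the episodic analysis of Jin et al. (2018), Liu and Su (2020) obtained regret $H^{2.5}\sqrt{NT}$. Ji and Li (2023) reached the minimax rate $H^{1.5}\sqrt{NT}$ (He et al., 2021) for $T\ge NH^{13}$ by variance reduction. All of these algorithms use bonuses. Tiapkin et al. (2023) replace bonuses by random learning rates, but act on the maximum of an ensemble of tables.

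Much less is known about the unmodified update rule. Even-Dar and Mansour (2001), whose work is closest to ours, showed that greedy Q-learning eventually finds an $\epsilon$-optimal policy if its initial values are large enough. Szita and Lőrincz (2008) proved polynomial bounds for optimistic initialization of a *model*. R. Singh et al. (2026) proved regret near $T^{9/10}$ for unmodified Q-learning with randomized actions, under mixing assumptions and without optimistic initial values.

In this paper, we show that the learning rates alone can make greedy SARSA(0) explore efficiently from the initial value $2H$. We obtain the optimal dependence on $N$, $T$ and $\epsilon$, up to logarithms, with no assumption on the transition structure. Our learning rates satisfy the conditions of S. Singh et al. (2000). With their GLIE schedule, therefore, a single instance of the algorithm they studied both converges with probability one and has square-root regret. We treat only lookup tables and bounded rewards.

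## 2. Learning in Markov Decision Problems

Consider a Markov decision process (MDP) with finite state and action sets $S$ and $A$. Let $N=|S||A|$, $0<\gamma<1$ and $H=1/(1-\gamma)$. At timestep $t$, executing the pair $x_t=(s_t,a_t)$ produces a reward $r_t\in[0,1]$, a discount $\gamma_t\in\{0,\gamma\}$ and a state $s_{t+1}$, whose joint law depends only on $x_t$. The value $\gamma_t=0$ marks the end of an episode. If $\gamma_t=\gamma$ always, the MDP is *continuing*. The optimal values lie in $[0,H]$ and satisfy

$$Q^*(x)=E\{r_t+\gamma_tV^*(s_{t+1})\mid x_t=x\},\qquad V^*(s)=\max_aQ^*(s,a).$$

Let $P_t$ be the $\sigma$-field of the history up to and including the choice of $a_t$. The *action gap* is $\Delta_t=V^*(s_t)-Q^*(x_t)$, and the *loss* is

$$\rho_t=V^*(s_t)-E\{r_t+\gamma_tr_{t+1}+\gamma_t\gamma_{t+1}r_{t+2}+\cdots\mid P_t\}=\Delta_t+E\{\gamma_t\rho_{t+1}\mid P_t\}. \tag{1}$$

Both lie in $[0,H]$. The *regret* is $\sum_{t<T}\rho_t$. The *sample complexity* at accuracy $\epsilon$ is the number of timesteps in the whole infinite run with $\rho_t>\epsilon$ (Kakade, 2003).

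Throughout, $\delta\in(0,1)$ is a failure probability, $C$ is an absolute constant that may change from line to line, and $z_+=\max(z,0)$. The notation $\tilde O$ hides constants and logarithmic factors.

### 2.1. The Update Rule and Learning Policies

We start from $Q_0\equiv2H$. After observing $s_{t+1}$, SARSA(0) chooses $a_{t+1}$ using $Q_t$ and changes one entry:

$$Q_{t+1}(x_t)=(1-\alpha_t(x_t))Q_t(x_t)+\alpha_t(x_t)\,[r_t+\gamma_tQ_t(x_{t+1})]. \tag{2}$$

Here $\alpha_t(x)$ is the learning rate that $x$ would receive if it were updated at time $t$. All Q values stay in $[0,2H]$. Write $V_t(s)=\max_aQ_t(s,a)$.

The *greedy* learning policy chooses $a_{t+1}$ to maximize $Q_t(s_{t+1},\cdot)$. Ties, including the choice of $a_0$, are broken in a fixed order. A *nearly greedy* learning policy does the same, except that with a history-dependent probability

$$p_t\le\min_b\alpha_t(s_{t+1},b)$$

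it makes an *exploratory step* and chooses $a_{t+1}$ arbitrarily. Let $J_T$ be the number of exploratory steps among $a_1,\dots,a_{T-1}$. The greedy policy has $J_T=0$.

### 2.2. Learning Rates

We keep a *width* table with $G_0\equiv2H$. Its entry $x_t$ is updated by

$$\begin{aligned}G_{t+1}(x_t)&=(1-\alpha_t(x_t))G_t(x_t)+\alpha_t(x_t)\gamma_tg_t,\\ g_t&=\min_b\,[G_t(s_{t+1},b)+V_t(s_{t+1})-Q_t(s_{t+1},b)].\end{aligned} \tag{3}$$

Since $g_t$ lies between the smallest and largest width at $s_{t+1}$, all widths stay in $(0,2H]$. Under the greedy policy, $Q_t-G_t$ is exactly Q-learning started from zero, on the same data and with the same learning rates. The width thus measures the remaining influence of the initial value.¹

Let $n_t(x)$ be the number of updates of $x$ before time $t$, and let $M_t(x)=\min_{u\le t}G_u(x)$. The *width-based learning rates* are

$$\frac1{\alpha_t(x)}=\frac{n_t(x)}{8H}+F(M_t(x)). \tag{4}$$

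The first term is, up to a constant, the schedule of Jin et al. (2018). For the second, let $\ell(g)=10+\ln\frac{2NH^2}{\delta g}$, which is at least $10$ on $(0,2H]$. We fix a parameter $\theta\in[0,H]$ and take $F=F_\theta$, where

$$F_0(g)=\frac{10^6H^4\ell(g)^5}{g^2},\qquad F_\theta(g)=\frac{10^6H^3\ell(\theta)^3}{\theta(g+\theta)}\quad(\theta>0).$$

The widths enter the algorithm only through Equation 4.

To see the idea, suppose that $\alpha$ is proportional to $G^2$. A pair that ends the episode has its width multiplied by $1-\alpha$ at each update. After $n$ updates the width is of order $n^{-1/2}$, the size of a confidence interval. A pair that leads back to itself has its width multiplied by $1-\alpha/H$. The same rule again gives order $n^{-1/2}$, by making the learning rate $H$ times larger. A schedule based on counts cannot tell these two pairs apart.

We record some elementary properties. The function $F$ is decreasing, $F(2H)\ge100$, and $-d\ln F/d\ln g\le3$. An update with rate $\alpha$ multiplies $M_t(x)$ by at least $1-\alpha$, so it raises $F(M_t(x))$ by at most $((1-\alpha)^{-3}-1)/\alpha\le3.1$. Hence

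$$\alpha_t(x)\le\frac1{F(G_t(x))}\le\frac1{100},\qquad \frac1{8H}\le\frac1{\alpha_{t+1}(x_t)}-\frac1{\alpha_t(x_t)}\le4. \tag{5}$$

In particular, $\alpha_t(x)\le2\alpha_{t+1}(x)$. Define the increasing functions

$$\beta(g)=\frac g{50H\ell(g)^2},\qquad \bar\beta(g)=\beta(g)+\beta(\theta),$$

with $\beta(0)=0$. Substituting the definition of $F$, and using $g+\theta\le2\max(g,\theta)$ when $\theta>0$, gives

$$\frac{4H}{F(g)}\le\bar\beta(g)\le\frac{g+\theta}{5000H}. \tag{6}$$

## 3. Results

We first show that the width controls the error in the Q values from both sides. We then bound the regret, and finally consider learning rates based on counts alone. In Sections 3.1 and 3.2 the learning policy is nearly greedy and the learning rates are given by Equation 4.

### 3.1. Optimism of SARSA(0) under Width-Based Learning Rates

We compare $Q_t$ with two fixed tables. If $\theta=0$, let $Q^+=Q^-=Q^*$. If $\theta>0$, let $\lambda=\theta/(4H^2)$ and

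$$Q^\pm(x)=\pm\lambda^{-1}\ln(1\pm\lambda Q^*(x))\pm\theta/2.$$

These tables permit a small underestimate in exchange for a variance saving, an idea we take from the quasi-optimism of Lee and Oh (2025). Put $V^\pm(s)=\max_aQ^\pm(s,a)$. We have $\lambda H\le1/4$, and $z-z^2\le\ln(1+z)\le z$ for $|z|\le1/4$. Also, $Q^+$ is a function of $Q^*$ with slope at least $4/5$. Therefore

$$Q^*-\tfrac\theta2\le Q^-\le Q^*\le Q^+\le Q^*+\tfrac\theta2,\qquad V^+(s_t)-Q^+(x_t)\ge\tfrac45\Delta_t. \tag{7}$$

Let $\zeta_t=Q_t(x_{t+1})-V_t(s_{t+1})\in[-2H,0]$, which vanishes on greedy steps. Define the noise terms

$$\begin{aligned}\xi_t^+&=r_t+\gamma_tV^+(s_{t+1})-Q^+(x_t),\\ \xi_t^-&=r_t+\gamma_t[V^-(s_{t+1})+\zeta_t+4Hp_t]-Q^-(x_t).\end{aligned}$$

We accumulate them in tables $Z^\pm$ that start at zero and forget four times as fast as $Q$:

$$Z^\pm_{t+1}(x_t)=(1-4\alpha_t(x_t))Z_t^\pm(x_t)+\alpha_t(x_t)\xi_t^\pm.$$

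LEMMA 1 *With probability at least $1-\delta/2$, for all $t$ and $x$,*

$$Z_t^+(x)\le\bar\beta(G_t(x))\quad\text{and}\quad Z_t^-(x)\ge-\bar\beta(G_t(x)).$$

The proof is in Appendix A.1. Call this event $\mathcal E$.

Lemma 1 says that an entry's own noise is small compared with its width. This is not yet enough. Each entry also inherits the errors of its successors, and no bonus replaces the optimism that these errors consume. We therefore let the guaranteed fraction of optimism fall slowly as the width shrinks, and show that this fall pays for all the noise.

LEMMA 2 *On $\mathcal E$, for all $t$ and $x$,*

$$\tfrac14G_t(x)-\theta\le Q_t(x)-Q^*(x)\le2G_t(x)+\theta,$$

*and $Q_t(x)-Q^+(x)-Z_t^+(x)\le2G_t(x)+\theta$.*

**Proof:** For $j=0,1,2$, let

$$\chi_j(g)=\frac g{\ell(g)+j/(4H)},\qquad\chi_j(0)=0.$$

On $(0,2H]$, direct calculation gives $0<\chi_j'\le0.11$, $\chi_0''(g)\ge1/(g\ell(g)^2)$, and

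$$\chi_0-\chi_1\ge\beta,\qquad\chi_1-\chi_2\ge\beta. \tag{8}$$

Fix $t$ and write $\alpha=\alpha_t(x_t)$, $G=G_t(x_t)$, $y=\gamma_tg_t$ and $G'=G_{t+1}(x_t)=(1-\alpha)G+\alpha y$. We first show that

$$(1-\alpha)\chi_0(G)+\alpha\gamma_t\chi_2(g_t)\ge\chi_0(G')+3\alpha\beta(G). \tag{9}$$

If $\gamma_t=\gamma$, then $\ell(g_t)=\ell(y)-\ln(1/\gamma)\le\ell(y)-1/H$, so

$$\gamma_t\chi_2(g_t)\ge\frac y{\ell(y)-1/(2H)}\ge\chi_0(y)+25\beta(y).$$

If $\gamma_t=0$, the two outer expressions are both zero. It thus suffices to prove $\Gamma(y)+25\alpha\beta(y)\ge3\alpha\beta(G)$, where

$$\Gamma(y)=(1-\alpha)\chi_0(G)+\alpha\chi_0(y)-\chi_0((1-\alpha)G+\alpha y)\ge0.$$

Since $\ell\ge10$, we have $\beta(G/2)\ge0.4\beta(G)$, which settles the case $y\ge G/2$. By convexity, $\Gamma$ is nonincreasing on $[0,G]$. For $y<G/2$, the lower bound on $\chi_0''$ over $[G/2,G]$ then gives

$$\Gamma(y)\ge\Gamma(G/2)\ge\frac{\alpha(1-\alpha)}2\cdot\frac{(G/2)^2}{G\,\ell(G/2)^2}=12.5H\alpha(1-\alpha)\beta(G/2)\ge3\alpha\beta(G).$$

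This proves Equation 9.

Now let $X_t^\pm=Q_t-Q^\pm-Z_t^\pm$ and $B=5H\beta(\theta)$. We prove by induction that, entrywise,

$$X_t^-\ge\tfrac14G_t+\chi_0(G_t)-B,\qquad X_t^+\le2G_t-\chi_0(G_t)+B. \tag{10}$$

At $t=0$ this follows from $Q^-\le H$, $Q^+\ge0$ and $\chi_0(2H)\le H/5$. Assume it at time $t$, and put $\phi(g)=g/4+\chi_1(g)$ and $\psi(g)=2g-\chi_1(g)$. By Lemma 1 and Equation 8,

$$Q_t-Q^-\ge\phi(G_t)-B-\beta(\theta),\qquad Q_t-Q^+\le\psi(G_t)+B+\beta(\theta). \tag{11}$$

We transfer these bounds to the state $s'=s_{t+1}$. The slope of $\phi$ lies in $[0,1]$, so the definition of $g_t$ gives

$$\phi(g_t)\le\phi(G_t(s',b))+V_t(s')-Q_t(s',b)$$

for every $b$. We use this with a maximizer of $Q^-(s',\cdot)$. The slope of $\psi$ is at least $1$, so the action $b$ attaining the minimum in Equation 3 satisfies

$$\psi(g_t)\ge\psi(G_t(s',b))+V_t(s')-Q_t(s',b).$$

Together with Equation 11, these give

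$$V_t(s')-V^-(s')\ge\phi(g_t)-B-\beta(\theta),\qquad V_t(s')-V^+(s')\le\psi(g_t)+B+\beta(\theta). \tag{12}$$

Also $4Hp_t\le\bar\beta(g_t)$, by Equations 5 and 6 applied to the action of smallest width at $s'$.

Subtracting the recursion for $Z^\pm$ from Equation 2, and using $\zeta_t\le0$ in the second line, we obtain

$$X^-_{t+1}(x_t)=(1-\alpha)X_t^-(x_t)+\alpha\big[\gamma_t(V_t(s')-V^-(s')-4Hp_t)+3Z_t^-(x_t)\big],$$

$$X^+_{t+1}(x_t)\le(1-\alpha)X_t^+(x_t)+\alpha\big[\gamma_t(V_t(s')-V^+(s'))+3Z_t^+(x_t)\big]. \tag{13}$$

Apply Equations 8 and 12, Lemma 1, and the identity $\gamma B+5\beta(\theta)=B$. The first bracket is at least $y/4+\gamma_t\chi_2(g_t)-3\beta(G)-B$. The second is at most $2y-\gamma_t\chi_2(g_t)+3\beta(G)+B$. Equation 9 now yields Equation 10 at time $t+1$ for the entry $x_t$, and no other entry changes.

The lemma follows from Equations 7, 10 and 11, because $B+\beta(\theta)\le\theta/2$. ■

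For $\theta=0$, Lemma 2 says that the ordinary SARSA(0) values are upper confidence bounds on $Q^*$ at all times. Moreover, their error is determined by the width to within a factor of eight.

### 3.2. Regret of SARSA(0) under Width-Based Learning Rates

Very small learning rates would also preserve optimism, by preventing learning. The next lemma shows that ours are large enough. Its proof combines the absorption argument of Jin et al. (2018) with clipping, as used by Zhang et al. (2021).

LEMMA 3 *On $\mathcal E$, the following hold for all $T$.*

1. *If $\theta=0$, then for all $\epsilon\in(0,H]$, $\ \sum_{t<T}(\Delta_t-\epsilon)_+\le CNH^4\ell(\epsilon)^5/\epsilon+10HJ_T$.*
2. *If $\theta>0$, then $\sum_{t<T}(\Delta_t-8\theta)_+\le CNH^3\ell(\theta)^4/\theta+10HJ_T$.*
3. *If $\theta>0$ and the MDP is continuing, then $\sum_{t<T}\Delta_t\le8\theta T/H+CNH^3\ell(\theta)^4/\theta+10HJ_T$.*

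**Proof:** Let $Y_t=X_t^++2\theta$, $y_t=Y_t(x_t)$ and $\kappa=1/(1000H)$. Lemmas 1 and 2, with Equations 6 and 7, give

$$\tfrac15(G_t+\theta)\le Y_t\le2G_t+3\theta,\qquad Z_t^+\le\bar\beta(G_t)\le\kappa Y_t. \tag{14}$$

Define

$$d_t=\frac{V_t(s_{t+1})-V^+(s_{t+1})+2\theta}{1+2\kappa},$$

which lies in $[0,4H]$ by Lemma 2. Equation 13 implies $Y_{t+1}(x_t)\le(1-\alpha_t(x_t))y_t+\alpha_t(x_t)\tau_t$, where

$$\tau_t=\gamma_t(1+2\kappa)d_t+3\kappa y_t+2\theta(1-\gamma_t).$$

Let $h(z)=(z-c)_+$. In the three parts of the lemma we take $(c,\eta)$ to be $(\epsilon/2,0)$, $(4\theta,0)$ and $(0,2\theta/H)$, respectively. In each part,

$$h(\tau_t)\le(\gamma+2\kappa)h(d_t)+3\kappa h(y_t)+\eta. \tag{15}$$

This is immediate in the third part. In the first two, it follows from $c\ge4\theta$ and $1-\gamma_t(1+2\kappa)-3\kappa\ge(1-\gamma_t)/2$. Since $h$ is convex and nondecreasing, we also have

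$$h(y_t)-h(\tau_t)\le\frac{h(Y_t(x_t))-h(Y_{t+1}(x_t))}{\alpha_t(x_t)}. \tag{16}$$

We sum the right side over the $n$ updates of one pair $x$ before time $T$. Let $W_0,\dots,W_n$ be the successive values of $h(Y(x))$, and let $m_0\ge\dots\ge m_n$ be those of $M(x)$. Summation by parts gives

$$\sum_{i<n}(W_i-W_{i+1})\Big(\frac i{8H}+F(m_i)\Big)\le\frac1{8H}\sum_{i<n}W_i+W_0F(2H)+\sum_{i<n}W_{i+1}\,[F(m_{i+1})-F(m_i)].$$

A term of the last sum is nonzero only if the width has just reached a new minimum $m_{i+1}$. In that case Equation 14 gives $W_{i+1}\le k(m_{i+1})$, where $k(g)=(2g+3\theta-c)_+$. As $k$ is nondecreasing, the last two terms total at most

$$I=k(2H)F(2H)+\int_0^{2H}k(g)\,|F'(g)|\,dg.$$

Let $q=1-3\kappa-1/(8H)$, so that $q\ge\max(1/2,\gamma+2\kappa)$. Summing Equation 16 over $t<T$ and using Equation 15, we obtain

$$q\sum_{t<T}h(y_t)\le NI+\eta T+q\sum_{t<T}h(d_t). \tag{17}$$

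Next we compare $d_t$ with $y_{t+1}$. The values $Q_t(x_{t+1})$ and $Q_{t+1}(x_{t+1})$ differ only if $x_{t+1}=x_t$. They then differ by at most

$$2H\alpha_t(x_t)\le4H\alpha_{t+1}(x_{t+1})\le\kappa y_{t+1},$$

by Equations 5, 6 and 14. If $a_{t+1}$ is greedy, Equations 7 and 14 therefore give

$$(1+2\kappa)d_t+\tfrac45\Delta_{t+1}\le Q_t(x_{t+1})-Q^+(x_{t+1})+2\theta\le(1+2\kappa)y_{t+1}.$$

Because $h$ is superadditive on $[0,\infty)$, it follows that $h(d_t)+h(\Delta_{t+1}/2)\le h(y_{t+1})$. On an exploratory step, the left side is at most $5H$. We sum over $t\le T-2$ and use Equation 17 together with $h(d_{T-1})+h(\Delta_0/2)\le5H$. The result is

$$\sum_{t<T}(\Delta_t-2c)_+=2\sum_{t<T}h(\Delta_t/2)\le4NI+4\eta T+10H(J_T+1).$$

It remains to evaluate $I$, which we do by integration by parts. In the first part,

$$I=2\int_{\epsilon/4}^{2H}F_0(g)\,dg\le CH^4\ell(\epsilon)^5/\epsilon.$$

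In the other two, $k(g)\le2g+3\theta$, so

$$I\le3\theta F_\theta(0)+2\int_0^{2H}F_\theta(g)\,dg\le CH^3\ell(\theta)^4/\theta.\qquad■$$

We can now prove the main result. The algorithm in it is given neither a time horizon nor a target accuracy.

THEOREM 1 *In any finite MDP, run SARSA(0) under the following conditions:*

1. *The Q values are initialized to $2H$.*
2. *The learning rates are given by Equation 4 with $F=F_0$.*
3. *The learning policy is nearly greedy.*

*Then, with probability at least $1-\delta$, for all $T$ and all $\epsilon\in(0,H]$,*

$$\sum_{t<T}(\rho_t-\epsilon)_+\le\frac{CNH^6\ell(\epsilon)^5}\epsilon+20H^2J_T. \tag{18}$$

*If the learning policy is greedy, then on the same event:*

- *the regret is $\tilde O(H^3\sqrt{NT})$ for every $T$;*
- *the sample complexity is $\tilde O(NH^6/\epsilon^2)$ for every $\epsilon$;*
- *at most $\tilde O(NH^4/\Delta_{\min}^2)$ suboptimal actions are ever taken, where $\Delta_{\min}$ is the smallest positive action gap.*

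**Proof:** Lemma 4 in Appendix A.2 converts bounds on action gaps into bounds on losses. Apply it with $e=2^{-j}$ and $\delta'=\delta2^{-j-2}$ for each $j\ge0$. All these events and $\mathcal E$ hold together with probability at least $1-\delta$.

Given $\epsilon$, choose $j$ with $H2^{-j}\le\epsilon<H2^{1-j}$. Then $\ell(2^{-j})\le2\ell(\epsilon)$ and $\ln(1/\delta')\le C\ell(\epsilon)$. Part 1 of Lemma 3, at accuracy $2^{-j}$, now gives Equation 18.

Suppose $J_T=0$. The regret is at most $\epsilon T$ plus the right side of Equation 18, and we take $\epsilon=H^3\sqrt{N/T}$. If this exceeds $H$, the trivial bound $HT$ suffices. The sample complexity is at most $(2/\epsilon)\sum_t(\rho_t-\epsilon/2)_+$, which Equation 18 bounds. The number of suboptimal actions is at most $(2/\Delta_{\min})\sum_t(\Delta_t-\Delta_{\min}/2)_+$, which Lemma 3 bounds. ■

Greedy SARSA(0) is thus uniform-PAC in the sense of Dann et al. (2017), and with probability $1-\delta$ its behavior eventually becomes exactly optimal. If the accuracy or the time horizon is known, a factor of $H$ can be saved.

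THEOREM 2 *In any finite MDP, run greedy SARSA(0) from $Q_0\equiv2H$ with the learning rates of Equation 4 and $F=F_\theta$, $\theta>0$. Each of the following holds with probability at least $1-\delta$.*

1. *If $\epsilon\in(0,H]$ and $\theta=\epsilon/(16H)$, the sample complexity at accuracy $\epsilon$ is at most $CNH^5\ell(\epsilon)^4/\epsilon^2$.*
2. *If the MDP is continuing, the regret is at most $16\theta T+CNH^4\ell(\theta)^4/\theta$ for all $T$. For $\theta=\min(H,H^2\sqrt{N/T})$, the regret at time $T$ is $\tilde O(H^2\sqrt{NT})$.*

**Proof:** For the first claim, combine part 2 of Lemma 3 with Lemma 4, taking $e=8\theta$ and $\delta'=\delta/2$. This gives

$$\sum_t(\rho_t-\epsilon/2)_+\le CNH^4\ell(\theta)^4/\theta.$$

Multiply by $2/\epsilon$ and use $\ell(\theta)\le2\ell(\epsilon)$. For the second claim, combine part 3 of Lemma 3 with Lemma 4, taking $e=0$ and $\delta'=\delta/2$. When the stated minimum equals $H$, the trivial bound $HT$ suffices. ■

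The first bound is smaller by $\sqrt H$ than the $NH^{5.5}/\epsilon^2$ bound of Zhang et al. (2021). The second is within $\sqrt H$ of the minimax rate, up to logarithms, and requires no burn-in period.

The greedy policy leaves a probability $\delta$ of failure, and it does not learn the values of the actions it abandons. The GLIE schedule of S. Singh et al. (2000) removes both limitations asymptotically, without changing the order of the regret.

THEOREM 3 *Consider a continuing MDP in which every state can be reached from every other. Run SARSA(0) under conditions 1 and 2 of Theorem 1. On the $\nu$th visit to a state, choose a uniformly random action with probability $c/\nu$ and a greedy action otherwise, where $0<c\le1/F_0(2H)$. Then:*

1. *$Q_t$ converges to $Q^*$ with probability one.*
2. *With probability at least $1-2\delta$, the regret is $\tilde O(H^3\sqrt{NT})$ for all $T$.*

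**Proof:** Theorem 1 of S. Singh et al. (2000) concerns tabular SARSA(0) in a finite MDP with rewards of finite variance. It gives $Q_t\to Q^*$ with probability one if the learning policy is GLIE and the history-dependent learning rates lie in $[0,1]$ and satisfy $\sum\alpha=\infty$ and $\sum\alpha^2<\infty$ over the updates of each pair.

Since $\sum c/\nu=\infty$, the conditional Borel–Cantelli lemma shows that every action is tried infinitely often in each state that is visited infinitely often. By reachability, this includes every state, so the policy is GLIE. Equation 5 gives

$$F_0(2H)+\frac{n_t(x)}{8H}\le\frac1{\alpha_t(x)}\le F_0(2H)+4n_t(x),$$

which verifies the conditions on the learning rates and proves the first claim.

On the $\nu$th visit to $s$ we have $n_t(s,b)\le\nu-1$. The same display then gives $c/\nu\le\alpha_t(s,b)$, so the policy is nearly greedy. The process $\exp(J_T-2\sum_{t<T-1}p_t)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$, for all $T$,

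$$J_T\le2\min\{T,\,|S|(1+\ln T)\}+\ln(1/\delta)=\tilde O(\sqrt{NT}).$$

The second claim follows from Equation 18, with $\epsilon$ chosen as before. ■

### 3.3. Regret of SARSA(0) under Count-Based Learning Rates

Learning rates are *count-based* if the $n$th update of every pair uses a prescribed number $\alpha(n)\in(0,1]$. Constant, polynomial and rescaled linear rates are all of this kind. None of them can replace Equation 4 in Theorem 1.

THEOREM 4 *For each $\gamma\in(0,1)$ there is $c_\gamma>0$ such that the following holds for all sufficiently large $T$. Take any constant initial value $q_0$ and any count-based learning rates, both possibly depending on $T$. Then greedy SARSA(0) has expected regret at least $c_\gamma T^{(1+\gamma)/(2+\gamma)}$ on some MDP with one state and two actions.*

**Proof:** Let $R$ be the supremum of $E\{\sum_{t<T}\Delta_t\}$ over such MDPs. Since $\rho_t\ge\Delta_t$, it suffices to bound $R$ from below. The first action may have gap $1$, so $R\ge1$, and we may assume $R\le T^{(1+\gamma)/(2+\gamma)}$.

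We may also assume $q_0\ge1/2$. Otherwise, let both actions end the episode, with reward $1/2$ for the action favored in ties and $1$ for the other. The worse action is then taken forever.

Put $u_n=\prod_{i\le n}(1-\alpha(i))<1$ and fix $n=\lceil C_\gamma R^{2/(1+\gamma)}\rceil$. Since $H/(H-1/2)=2/(1+\gamma)$, we can choose $C_\gamma$ so that

$$n>2HR,\qquad\Big(\frac{4HR}{\gamma n}\Big)^H<\frac1{16\sqrt n}. \tag{19}$$

For large $T$ we have $n\le T/4$.

We first show that low regret forces the initial value to be forgotten quickly. Suppose $u_n>0$. Let action $a$ end the episode with reward $v=\min(1/2,\gamma q_0u_n^{1-\gamma}/2)$. Let action $b$ continue it with reward $0$, so that $b$ has gap $v/H$.

After at least $n$ updates of $a$, we have $Q(a)\le q_0u_n+v(1-u_n)$. The target for $b$ is at least $\gamma Q(b)$, so after at most $n$ updates of $b$,

$$Q(b)\ge q_0\prod_{i\le n}(1-(1-\gamma)\alpha(i))\ge q_0u_n^{1-\gamma}\ge q_0u_n+\gamma q_0u_n^{1-\gamma}(1-u_n).$$

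When both conditions hold, $Q(b)>Q(a)$. Each action is chosen from a table that lacks only the most recent update. Hence $a$ cannot be taken $n+2$ times before $b$ has been taken $n$ times, and so $R\ge nv/H$.

By Equation 19 this forces $v<1/2$, and therefore $\gamma q_0u_n^{1-\gamma}\le2HR/n$. Using $q_0\ge1/2$, we conclude that

$$q_0u_n\le\Big(\frac{4HR}{\gamma n}\Big)^H<\frac1{16\sqrt n}. \tag{20}$$

This also holds if $u_n=0$.

Now let both actions end the episode. Action $a$ pays $0$ or $1$ with equal probability. Action $b$ pays $r_b=1/2-1/(16\sqrt n)$, so $Q(b)\ge r_b$ always. Draw the rewards of $a$ in advance. After $n$ updates,

$$Q(a)\le\tfrac12+q_0u_n+\tfrac12\sum_{i\le n}w_i\sigma_i,$$

where the $\sigma_i$ are independent random signs and the fixed weights $w_i$ sum to $1-u_n\ge1/2$. In particular, $\|w\|_2\ge1/(2\sqrt n)$.

The fourth moment of $\sum w_i\sigma_i$ is at most $3\|w\|_2^4$. By symmetry and the Paley–Zygmund inequality, $\sum w_i\sigma_i\le-\|w\|_2/2$ with probability at least $3/32$. Equation 20 then gives $Q(a)<r_b$. With independent probability $1/2$, the next reward of $a$ is $0$, so $Q(a)<r_b$ after $n+1$ updates as well. On this event $a$ is taken at most $n+1$ times. Therefore

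$$R\ge\frac3{64}\cdot\frac{T-n-1}{16\sqrt n}\ge c'_\gamma\,T\,R^{-1/(1+\gamma)}$$

for some $c'_\gamma>0$, which rearranges to the claim. ■

The exponent exceeds $1/2$ for every $\gamma>0$. By contrast, Theorem 1 with $\delta=1/T$ gives expected regret $\tilde O(\sqrt T)$ on these MDPs for fixed $\gamma$. The update rule and learning policy are the same in both cases.

## 4. Conclusion

We have shown that SARSA(0) needs neither a bonus nor random actions to explore at the square-root rate. An optimistic initial value suffices if the learning rates let it fade at the right pace, which visit counts alone cannot ensure.

Our constants are far too large to recommend in practice, and the powers of $H$ do not match the lower bounds that hold for arbitrary algorithms. Theorem 4 uses episodes that terminate, and we have not proved an analogue for continuing MDPs. We also do not know whether the method extends to multi-step updates or to function approximation.

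## Appendix A

## Concentration Bounds

### A.1. Proof of Lemma 1

We first check the conditional laws of the noise terms. If $\theta=0$, then $E\{\xi_t^+\mid P_t\}=0$. Given the history up to $s_{t+1}$, the mean of $\zeta_t$ is at least $-2Hp_t$, so $E\{\xi_t^-\mid P_t\}\ge0$. Given $P_t$, each noise term lies in an interval of length $4H$.

If $\theta>0$, we claim that $E\{\exp(\pm\lambda\xi_t^\pm)\mid P_t\}\le1$. For the lower sign, first average over $a_{t+1}$. The factor $\exp(-\lambda\gamma_t(\zeta_t+4Hp_t))$ has conditional mean at most

$$\big(1+p_t(e^{2\lambda\gamma_tH}-1)\big)e^{-4\lambda\gamma_tHp_t}\le1,$$

so it can be dropped. Write $v=V^*(s_{t+1})$ and $q=Q^*(x_t)$. For either sign, what remains is

$$\frac{e^{\pm\lambda r_t}(1\pm\lambda v)^{\gamma_t}}{1\pm\lambda q}\,e^{-\lambda(1-\gamma_t)\theta/2}.$$

The numerator is at most

$$(1\pm\lambda r_t+\lambda^2)(1\pm\lambda\gamma_tv)\le1\pm\lambda(r_t+\gamma_tv)+\tfrac54\lambda^2H.$$

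Since $E\{r_t+\gamma_tv\mid P_t\}=q$ and $1\pm\lambda q\ge3/4$, the fraction has mean at most $1+2\lambda^2H$. The last factor is at most $e^{-2\lambda^2H}$, which proves the claim.

Fix a pair $x$ and a sign. Let $z_1,z_2,\dots$ be the values of $\pm\xi_t^\pm$ at the successive updates of $x$, padded with zeros if there are finitely many. The update times are stopping times, so the conditional bounds above carry over. Put $\iota_n=\ln(8Nn^3/\delta)$. For fixed $j\le n$, with probability at least $1-e^{-\iota_n}$,

$$\sum_{i=j}^nz_i\le\begin{cases}H\sqrt{8(n-j+1)\iota_n}&\text{if }\theta=0,\\ \iota_n/\lambda&\text{if }\theta>0,\end{cases} \tag{21}$$

by the Azuma–Hoeffding and Markov inequalities, respectively. Since $2N\sum_nne^{-\iota_n}\le\delta/2$, these bounds hold for all pairs, signs, $j$ and $n$ with probability at least $1-\delta/2$.

On that event, fix $t$ and let $n=n_t(x)$ and $\alpha=\alpha_t(x)$. The case $n=0$ is trivial. Otherwise, let $\alpha^{(1)},\dots,\alpha^{(n)}$ be the rates used so far at $x$. Then

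$$\pm Z_t^\pm(x)=\sum_{i\le n}w_iz_i,\qquad w_i=\alpha^{(i)}\prod_{j=i+1}^n(1-4\alpha^{(j)}).$$

By Equation 5, $w_i/w_{i+1}=\alpha^{(i)}(1/\alpha^{(i+1)}-4)\le1$, so the weights are nondecreasing. Also $w_n\le2\alpha$ and $\sum_iw_i\le1/4$. With $w_0=0$, we have the pathwise identity

$$\sum_{i\le n}w_iz_i=\sum_{j\le n}(w_j-w_{j-1})\sum_{i=j}^nz_i.$$

Insert Equation 21. For $\theta>0$, the result is at most $2\alpha\iota_n/\lambda$. For $\theta=0$, the Cauchy–Schwarz inequality bounds it by $H\sqrt{8\iota_nw_n\sum_iw_i}\le2H\sqrt{\alpha\iota_n}$.

It remains to bound $\alpha\iota_n$. Let $G=G_t(x)$, and let $L=\ell(G)$ if $\theta=0$ and $L=\ell(\theta)$ otherwise. Equation 4 gives $n\le8H/\alpha$. The function $\alpha[\ln(8N/\delta)+3\ln(8H/\alpha)]$ is increasing on $(0,1]$, and $\alpha\le1/F(G)$. From the definitions, $\ln(8N/\delta)\le L$ and $8HF(G)\le e^{7L}$. Hence $\alpha\iota_n\le22L/F(G)$.

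For $\theta=0$ this gives

$$\pm Z_t^\pm(x)\le\frac{2\sqrt{22}\,G}{1000HL^2}\le\beta(G),$$

and for $\theta>0$ it gives

$$\pm Z_t^\pm(x)\le\frac{176(G+\theta)}{10^6HL^2}\le\beta(\max(G,\theta))\le\bar\beta(G).\qquad■$$

### A.2. From Action Gaps to Losses

LEMMA 4 *Fix a threshold $e\ge0$ and $\delta'\in(0,1)$. For any algorithm, with probability at least $1-\delta'$, for all $T$,*

$$\sum_{t<T}(\rho_t-He)_+\le2H\sum_{t<T}(\Delta_t-e)_++2H^2+2H^3\ln(1/\delta').$$

**Proof:** Let $v_t=(\rho_t-He)_+\in[0,H]$, $\mu_t=E\{v_{t+1}\mid P_t\}$ and $\omega=1-1/(2H)$. Equation 1 and the identity $H=1+\gamma H$ give

$$v_t\le(\Delta_t-e)_++\gamma\mu_t.$$

For $z\in[0,H]$ we have $\exp(-z/H^2)\le1-\omega z/H^2$. Hence $\exp\big(H^{-2}\sum_{t<T}(\omega\mu_t-v_{t+1})\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta'$, for all $T$,

$$\omega\sum_{t<T}\mu_t\le\sum_{t<T}v_t+H+H^2\ln(1/\delta').$$

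Since $\gamma\le\omega^2$, it follows that

$$(1-\omega)\sum_{t<T}v_t\le\sum_{t<T}(\Delta_t-e)_++H+H^2\ln(1/\delta').\qquad■$$

## Notes

1. Paired upper and lower value tables have been used to construct bonuses, for example by Zanette and Brunskill (2019). Choshen et al. (2018) measure novelty by the decay of an initial value in a reward-free copy of the task. The width is related to both ideas, but here it determines only the learning rate.
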